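# A direct martingale proof of the limit theorem for the supremum of the standardized empirical distribution function on subintervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations with a common continuous distribution function, Jaeschke (1979) found the limit law of the supremum of the standardized empirical distribution function over a sequence of subintervals. His hypothesis is that their truncated lengths on a logarithmic scale, divided by $\log n$, converge. The proofs known to us pass to a Gaussian process or to partial sums and then quote a limit theorem of Darling and Erdős.

We prove the whole theorem, one-sided and two-sided, standardized and Studentized, without either step. The limit law comes from one application of optional stopping to the empirical process itself. The only other tools are Taylor's formula and Kolmogorov's maximal inequality.

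*AMS subject classifications.* Primary 62E20; Secondary 60F05, 60G44.

*Key words and phrases.* Standardized empirical distribution function, extreme value distribution, first exit time, Dynkin's formula.

## 1. Introduction

Consider the empirical distribution function $F_n$ of $n$ independent observations with continuous distribution function $F$. Dividing $F_n-F$ by its standard deviation, as proposed by Anderson and Darling (1952), gives a process whose supremum tends to infinity in probability. Jaeschke (1979) and Eicker (1979) showed that a further linear normalization produces an extreme value limit. Jaeschke's theorem also allows the supremum to be taken over subintervals varying with $n$.

Eicker's proof, for the whole interval, reduces the problem to the theorem of Darling and Erdős (1956) on normalized partial sums. Jaeschke combines their Ornstein–Uhlenbeck estimates with the coupling of Komlós, Major and Tusnády (1975). He treats the ends of the interval through a Poisson representation, and the Studentized statistics through laws of the iterated logarithm and the theorem on partial sums. The shortest route we know is that of Csörgő, Csörgő, Horváth and Mason (1986), who derive such results from a weighted approximation by Brownian bridges. It still requires the construction of a coupling and the extreme value theorem for the Gaussian process. The recent extension to dependent data by Qiu (2025) has the same two stages.

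The proof below needs neither stage, and it uses no blocking, mixing or exponential inequality. In logistic time the standardized process is a Markov process $Y$ with generator close to $f''-xf'$. We take an explicit solution of $f''-xf'=\lambda$ which equals 1 at the barrier and is small at typical values of $Y$. Stopped at the crossing time $\tau$, the process $e^{\lambda s}(1-f(Y_s))$ is almost a martingale and is close in mean to $e^{\lambda s}\mathbf 1_{\{\tau>s\}}$. Hence $\tau$ is almost exponential. This works so far into the tails that a second moment bound disposes of the rest.

Several ingredients are borrowed. The logistic time scale and the separation of a central region from the tails are in Jaeschke's paper. Our test function is built from the classical mean passage time of the Ornstein–Uhlenbeck process. For the exponential limit of such passage times see Newell (1962) and Nobile, Ricciardi and Sacerdote (1985), and for an approach through local time see Khoshnevisan and Levin (2005). Martingales made from related integrals were applied to passage problems by Robbins and Siegmund (1970) and by Borovkov and Novikov (2008). Comparing two generators on the solution of a Poisson equation is familiar from Stein's method; see Barbour (1990). We have not seen these ideas used to prove the present theorem.

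## 2. Main results

We keep Jaeschke's notation. For $0<F(u)<1$ let

$$V_n(u)=\frac{n^{1/2}(F_n(u)-F(u))}{[F(u)(1-F(u))]^{1/2}},\qquad \hat V_n(u)=\frac{n^{1/2}(F_n(u)-F(u))}{[F_n(u)(1-F_n(u))]^{1/2}},$$

with $\hat V_n(u)=0$ if $F_n(u)\in\{0,1\}$. For $0\le\varepsilon\le\delta\le1$, the suprema of $V_n$, $|V_n|$, $\hat V_n$, $|\hat V_n|$ over $\{\varepsilon<F(u)<\delta\}$ are denoted by $V_n(\varepsilon,\delta)$, $W_n(\varepsilon,\delta)$, $\hat V_n(\varepsilon,\delta)$, $\hat W_n(\varepsilon,\delta)$, with $\sup\emptyset=-\infty$. We write $S_n(\varepsilon,\delta)$ for any one of these four statistics, and put

$$k=1\ \text{ for } V_n,\hat V_n,\qquad k=2\ \text{ for } W_n,\hat W_n .$$

Further, $\Phi$ and $\varphi$ are the standard normal distribution function and density, $\log_2x=\log\log x$, and

$$E(t)=\exp(-e^{-t}),\qquad t_x(t)=\frac{t+2\log x+\frac12\log_2x-\frac12\log\pi}{(2\log x)^{1/2}},$$

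$$\rho(\varepsilon,\delta)=\frac12\log\frac{\delta(1-\varepsilon)}{\varepsilon(1-\delta)},\qquad \mu_n=\frac{(\log n)^3}{n},$$

$$\rho_n(\varepsilon,\delta)=\rho(f_n(\varepsilon),f_n(\delta)),\qquad f_n(u)=(\mu_n\vee u)\wedge(1-\mu_n),$$

$$r_n(\varepsilon,\delta)=\rho(g_n(\varepsilon),g_n(\delta)),\qquad g_n(u)=\Big(\frac1{n+1}\vee u\Big)\wedge\frac n{n+1}.$$

**THEOREM 1** (Jaeschke). *Let $0\le\varepsilon_n\le\delta_n\le1$ and $\rho_n(\varepsilon_n,\delta_n)/\log n\to c$. Then for each of the four statistics and every real $t$,*

$$\lim_{n\to\infty}\mathbb P\big(S_n(\varepsilon_n,\delta_n)<t_{\log n}(t)\big)=[E(t)]^{kc}.\tag{1}$$

It is convenient to prove a statement in which the level is not tied to $n$.

**THEOREM 2.** *For each of the four statistics, as $z\to\infty$,*

$$\mathbb P\big(S_n(\varepsilon,\delta)<z\big)=\exp\big[-k\,z\varphi(z)\,r_n(\varepsilon,\delta)\big]+o(1),\tag{2}$$

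*uniformly in $n\ge2$ and $0\le\varepsilon\le\delta\le1$.*

**COROLLARY.** *If $r_n(\varepsilon_n,\delta_n)\to\infty$ and $x_n\sim r_n(\varepsilon_n,\delta_n)$, then $\mathbb P(S_n(\varepsilon_n,\delta_n)<t_{x_n}(t))\to[E(t)]^k$ for every real $t$.*

**REMARKS.**

1. The Corollary applies with $x_n=\rho_n(\varepsilon_n,\delta_n)$ if $c>0$ in Theorem 1, and also if $\varepsilon_n\wedge(1-\delta_n)\ge\mu_n$ and $\rho_n(\varepsilon_n,\delta_n)\to\infty$. These are Jaeschke's Remark 2 and Example 3.
2. Replacing the observations by their negatives gives the corresponding results for $F-F_n$.
3. Limit theorems with truncation at order $1/n$ are known from the theory of weighted approximations; see Csörgő and Horváth (1993). Our contribution is the proof.

**EXAMPLE.** For the whole interval, $r_n(0,1)=\log n$. If $\delta_n\le\frac12$ and $n\delta_n\to\infty$, however slowly, then $r_n(0,\delta_n)\sim\frac12\log(n\delta_n)$, and the Corollary gives a nondegenerate limit.

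**PROOF OF THE THEOREMS.** By the probability integral transformation we take the observations to be uniform on $(0,1)$, and we discard the null event of ties. Let $n\ge2$. The letter $C$ denotes absolute constants, and $z$ always exceeds a sufficiently large absolute constant. For $s\in\mathbb R$ put

$$u=u(s)=\frac1{1+e^{-2s}},\qquad h=h(s)=[nu(1-u)]^{-1/2}=2n^{-1/2}\cosh s,$$

$$N_s=nF_n(u),\qquad Y_s=V_n(u)=h\,(N_s-nu),\qquad \hat Y_s=\hat V_n(u).$$

An interval $(\varepsilon,\delta)$ has length $\rho(\varepsilon,\delta)$ on the $s$-scale. Since $N_s$ is binomial, $\mathbb EY_s^2=1$ and $\mathbb E|Y_s|\le1$. We begin with the generator of $Y$.

**LEMMA 1.** *For $f\in C^2(\mathbb R)$ let*

$$A_sf(x)=2h^{-2}(1-uhx)\,[f(x+h)-f(x)-hf'(x)]-xf'(x).\tag{3}$$

*Then, for real $\lambda$ and $\alpha<\beta$,*

$$e^{\lambda s}f(Y_s)-\int_\alpha^se^{\lambda v}(\lambda f+A_vf)(Y_v)\,dv,\qquad\alpha\le s\le\beta,$$

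*is a bounded martingale for the filtration of $N$. In particular, $e^sY_s$ is a martingale.*

**PROOF.** We have $u'=2u(1-u)$ and $h'=-(1-2u)h$. Each observation not yet counted has hazard rate $u'/(1-u)=2u$. So $N$ is a birth process on $\{0,\dots,n\}$ with rate

$$q=2u(n-N_s)=2h^{-2}(1-uhY_s).$$

At a birth $Y$ jumps by $h$, and between births

$$Y_s'=-(1-2u)Y_s-2/h=-Y_s-hq.$$

Dynkin's formula for a finite-state birth process says that, if $\psi(s,j)$ is continuously differentiable in $s$, then $\psi(s,N_s)$ minus the time integral of

$$\partial_s\psi(s,N_s)+q\,[\psi(s,N_s+1)-\psi(s,N_s)]$$

is a martingale. Apply this to $\psi(s,j)=e^{\lambda s}f(h(j-nu))$. All terms are bounded on $[\alpha,\beta]$. For the last assertion take $f(x)=x$ and $\lambda=1$. □

Next we construct the test function. Put

$$H(x)=\int_0^x\frac{\Phi(y)}{\varphi(y)}\,dy,\qquad G_1(x)=H(x),\qquad G_2(x)=H(x)+H(-x),$$

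$$D_1(z)=(-\infty,z),\qquad D_2(z)=(-z,z),\qquad\lambda_k(z)=k/G_k(z).$$

**LEMMA 2.** *Let $f=G_k/G_k(z)$, $D=D_k(z)$ and $\lambda=\lambda_k(z)$. Then*

(a) *$f''-xf'=\lambda$, $f=1$ on the boundary of $D$, and $\lambda\sim kz\varphi(z)$ as $z\to\infty$;*

(b) *$|f(x)|\le|x|/z$ for $x\in D$;*

(c) *$|f^{(j)}(x)|\le Cz^j$ for $j=1,2,3$ and all $x$ within distance $1/z$ of $D$.*

**PROOF.** Since $H'(x)=\int_0^\infty e^{\theta x-\theta^2/2}d\theta$, the functions $H',H'',H'''$ are positive and increasing. Differentiating $\Phi/\varphi$ gives

$$H''=1+xH',\qquad H'''=H'+xH''.\tag{4}$$

Thus $G_k''-xG_k'=k$. By l'Hôpital's rule $H(z)\sim1/(z\varphi(z))$, while $|H(-z)|\le zH'(0)$. Hence $G_k(z)\sim1/(z\varphi(z))$, and (a) follows.

As $G_k$ is convex and vanishes at 0, the quotient $G_k(x)/x$ increases. It is positive for $k=1$ and odd for $k=2$, which gives (b).

At $w=z+1/z$ we have $H'(w)\le1/\varphi(w)\le e^2/\varphi(z)\le CzG_k(z)$. By (4), $H^{(j)}(w)\le Cz^jG_k(z)$ for $j=1,2,3$. On the set in (c), $|G_k^{(j)}|\le2H^{(j)}(w)$ by monotonicity. □

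The extreme value law comes from the following lemma.

**LEMMA 3.** *Let $\alpha<\beta$, and suppose that $h\le\eta\le1/z$ on $[\alpha,\beta]$. Then*

$$\Big|\mathbb P\big(Y_s\in D_k(z)\text{ for all }s\in[\alpha,\beta]\big)-e^{-\lambda_k(z)(\beta-\alpha)}\Big|\le C(z^{-1}+z^3\eta).$$

**PROOF.** With $f,D,\lambda$ as in Lemma 2, let

$$\tau=\inf\{s\ge\alpha:Y_s\notin D\},\qquad M_s=e^{-\lambda(\beta-s)}(1-f(Y_s)).$$

Since $Y$ is right continuous and $D$ is open, the probability in question is $\mathbb P(\tau>\beta)$, and $\{\tau>\alpha\}=\{Y_\alpha\in D\}$. Lemma 1, applied to $1-f$, and optional stopping give

$$\mathbb E[M_{\tau\wedge\beta}-M_\alpha;\ \tau>\alpha]=-\,\mathbb E\int_\alpha^{\tau\wedge\beta}e^{-\lambda(\beta-s)}\big[\lambda f(Y_s)+A_sf(Y_s)-\lambda\big]ds.\tag{5}$$

Consider first the right side. By Taylor's formula, (3) equals $(1-uhx)f''(\xi)-xf'(x)$ for some $\xi\in[x,x+h]$. For $x\in D$, parts (a) and (c) of Lemma 2 therefore yield

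$$|A_sf(x)-\lambda|=|f''(\xi)-f''(x)-uhxf''(\xi)|\le Cz^3h\,(1+|x|).$$

Also $\int_\alpha^\beta h\,ds=2n^{-1/2}(\sinh\beta-\sinh\alpha)\le h(\alpha)+h(\beta)\le2\eta$. Using (b) and $\mathbb E|Y_s|\le1$, we bound the modulus of the right side of (5) by

$$z^{-1}\int_\alpha^\beta\lambda e^{-\lambda(\beta-s)}ds+Cz^3\int_\alpha^\beta h\,ds\le z^{-1}+Cz^3\eta .$$

The left side of (5) equals

$$\mathbb E[M_\beta;\ \tau>\beta]-\mathbb E[M_\alpha;\ Y_\alpha\in D]+\mathbb E[M_\tau;\ \alpha<\tau\le\beta].$$

By (b), the first expectation is within $1/z$ of $\mathbb P(\tau>\beta)$. By (b) and $\mathbb P(Y_\alpha\notin D)\le1/z$, the second is within $2/z$ of $e^{-\lambda(\beta-\alpha)}$. On $\{\alpha<\tau\le\beta\}$ the value $Y_\tau$ lies within $\eta$ of a boundary point of $D$, because the jumps are at most $\eta$. There $f=1$, so (c) bounds the third expectation in modulus by $Cz\eta$. □

For the tails put

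$$\ell=\tfrac12\log n,\qquad B=\{s:|s|<\ell-4\log z\}.$$

The interval $B$ may be empty. On its closure $h\le2e^{|s|-\ell}\le2z^{-4}$.

**LEMMA 4.** *The event $\Omega=\{|Y_s|\le z^{1/3}\text{ for all }s\notin B\}$ has probability at least $1-Cz^{-2/3}\log z$. On $\Omega$ we have $0<N_s<n$ for all $s\in B$.*

**PROOF.** Note that

$$Y_s=-e^{\ell+s}\ \text{ if }N_s=0,\qquad Y_s=e^{\ell-s}\ \text{ if }N_s=n.\tag{6}$$

We have $u(-\ell-\log z)=1-u(\ell+\log z)\le1/(nz^2)$. So, with probability at least $1-2z^{-2}$, no observation falls in the region $|s|\ge\ell+\log z$. In that case $|Y_s|\le1/z$ throughout the region, by (6).

The rest of the complement of $B$ is covered by two intervals of length $5\log z$. On any interval of length one, Kolmogorov's inequality for the martingale $e^sY_s$ gives

$$\mathbb P\Big(\sup_{v\le s\le v+1}|Y_s|>z^{1/3}\Big)\le\frac{\mathbb E(e^{v+1}Y_{v+1})^2}{e^{2v}z^{2/3}}=e^2z^{-2/3}.$$

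Summing over $O(\log z)$ such intervals proves the first assertion.

Finally, let $B$ be nonempty. If $N=0$ at its left end or $N=n$ at its right end, then (6) gives $|Y|=z^4$ there, which is impossible on $\Omega$. The second assertion follows because $N$ is nondecreasing. □

Studentization needs only algebra.

**LEMMA 5.** *For all $s$, $|\hat Y_s|\le|Y_s|+2Y_s^2$. If $0<N_s<n$, then $\hat Y_s$ and $Y_s$ have the same sign, and unless both vanish,*

$$|1/\hat Y_s-1/Y_s|\le h.$$

**PROOF.** We may assume $0<p=N_s/n<1$, since otherwise $\hat Y_s=0$. Let $d=[u(1-u)]^{1/2}$ and $\hat d=[p(1-p)]^{1/2}$. From $|\hat d^2-d^2|=|p-u|\,|1-p-u|\le|p-u|$ we get

$$|\hat d-d|\le|p-u|/d=n^{-1/2}|Y_s|.$$

Insert this in

$$\hat Y_s-Y_s=Y_s\,\frac{d-\hat d}{\hat d},\qquad\frac1{\hat Y_s}-\frac1{Y_s}=\frac{\hat d-d}{n^{1/2}(p-u)},$$

and use $n\hat d^2\ge1-1/n\ge\frac12$ in the first identity. □

**PROOF OF (2).** Let $I=\{s:\varepsilon<u(s)<\delta\}$. Then $r=r_n(\varepsilon,\delta)$ is the length of $I\cap[-\ell,\ell]$, and the length $T$ of $I\cap B$ satisfies $0\le r-T\le8\log z$. Since $z\varphi(z)\log z\to0$, it suffices to prove (2) with $T$ in place of $r$.

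On $\Omega$, Lemma 5 shows that $|Y_s|$ and $|\hat Y_s|$ are at most $3z^{2/3}<z$ outside $B$. Hence, on $\Omega$, only $s\in I\cap B$ matters for the event $\{S_n(\varepsilon,\delta)<z\}$. If $I\cap B$ is empty, Lemma 4 finishes the proof. Otherwise write $I\cap B=(\alpha,\beta)$ and define

$$1/z_\pm=1/z\mp3z^{-4},\qquad\Gamma_\pm=\{Y_s\in D_k(z_\pm)\text{ for all }s\in[\alpha,\beta]\}.$$

By Lemmas 4 and 5, on $\Omega$ and for $s\in B$, the values $Y_s$ and $\hat Y_s$ have the same sign, and when they are nonzero their reciprocals differ by at most $2z^{-4}$. Moreover $Y$ is almost surely continuous at $\alpha$ and $\beta$. Therefore, for each of the four statistics, up to a null set,

$$\Omega\cap\Gamma_-\ \subset\ \Omega\cap\{S_n(\varepsilon,\delta)<z\}\ \subset\ \Gamma_+ .\tag{7}$$

The spare $z^{-4}$ in the definition of $z_\pm$ keeps the inequalities strict when we pass to suprema and to the end points.

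Lemma 3, at the levels $z_\pm$ and with $\eta=2z^{-4}$, gives

$$\mathbb P(\Gamma_\pm)=\exp[-\lambda_k(z_\pm)T]+O(1/z).$$

Since $z_\pm=z+O(z^{-2})$, Lemma 2(a) gives $\lambda_k(z_\pm)\sim kz\varphi(z)$. Now $\sup_{x\ge0}|e^{-\kappa x}-e^{-x}|\to0$ as $\kappa\to1$, so both probabilities equal $\exp[-kz\varphi(z)T]+o(1)$. Together with (7) and Lemma 4 this proves (2), since none of the error bounds depends on $n$, $\varepsilon$ or $\delta$. □

**PROOF OF (1) AND OF THE COROLLARY.** For $z=t_x(t)$ and $x\to\infty$ we have

$$z\sim(2\log x)^{1/2},\qquad\tfrac12z^2=\log x+t+\tfrac12\log_2x-\tfrac12\log\pi+o(1).$$

Consequently

$$x\,z\varphi(z)\to e^{-t}.\tag{8}$$

The Corollary follows from (2) and (8) with $x=x_n$.

For large $n$, $\rho_n(\varepsilon,\delta)$ is the length of $I\cap[-\ell',\ell']$, where

$$\ell'=\tfrac12\log\frac{1-\mu_n}{\mu_n}=\ell-\tfrac32\log_2n+o(1).$$

Thus $r_n-\rho_n=O(\log_2n)$, and the hypothesis of Theorem 1 gives $r_n(\varepsilon_n,\delta_n)/\log n\to c$. By (8) with $x=\log n$, the right side of (2) tends to $\exp(-kce^{-t})=[E(t)]^{kc}$. This includes the case $c=0$. □
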